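\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathtt{OPT}_f}
\newcommand{\dv}{\mathit{div}}

\title{Fair Diversity Maximization in Data Streams without Clusters or Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair diversity maximization, a finite metric space is split into $m$ groups, and one must choose $k_i$ elements of group $i$, $k$ in total, so that the closest chosen pair is as far apart as possible. Wang, Fabbri, and Mathioudakis showed that a $\frac{1-\varepsilon}{3m+2}$-approximation can be found in one pass while storing $O(\frac{km\log\Delta}{\varepsilon})$ elements, where $\Delta$ is the aspect ratio. Their proof clusters the stored elements and applies matroid intersection. We give a proof that uses no clusters, matroids, or flows, and that relies on no outside theorem. Each group goes through its stored elements at most $m$ times, and an element offered in a later round evicts nearby elements offered in earlier rounds. The analysis of this rule consists of one invariant and one pigeonhole argument. It keeps all the time and space bounds of the original theorem, and it gives the ratio $\frac{1-\varepsilon}{2m+4}$, which is better for every $m\geq 3$.
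\end{abstract}

\begin{IEEEkeywords}
max-min diversity, group fairness, data streams, deferred acceptance
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A small summary of a large dataset should avoid near-duplicates, and it often has to represent each demographic group in a prescribed number. \emph{Fair diversity maximization} (FDM)~\cite{MMM21} models both demands: it maximizes the smallest pairwise distance subject to an exact quota for every group. When the data arrive as a stream, the summary must be assembled from the few elements kept in memory.

The main theorem of Wang, Fabbri, and Mathioudakis~\cite[Theorems 4 and 5]{WFM22} gives a deterministic one-pass algorithm, \textsf{SFDM2}, for any number $m$ of groups. It has approximation ratio $\frac{1-\varepsilon}{3m+2}$, memory for $O(\frac{km\log\Delta}{\varepsilon})$ elements, update time $O(\frac{k\log\Delta}{\varepsilon})$, and post-processing time $O(\frac{k^2m\log\Delta}{\varepsilon}(m+\log^2k))$.

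The difficulty is that one element can conflict with several chosen elements of other groups, so selection is not a matching problem. The known proof turns it into one by merging conflicting elements into clusters. We instead let a new element evict all the elements it conflicts with, provided that it has a higher \emph{level} than each of them. Using $m$ levels serves two purposes. Chains of evictions have fewer than $m$ steps, so they cannot travel far. Also, if one group runs out of levels, the other $m-1$ groups leave some level vacant, and this shows that the optimum is small.

\vspace{1mm}
\noindent\textbf{Our Contributions:}
\begin{itemize}[leftmargin=*]
\item We prove the guarantee above from first principles, with an algorithm called \textsf{Propose}. Two short lemmas replace the clustering, its structural analysis, and the theory of matroid intersection.
\item The same proof gives the ratio $\frac{1-\varepsilon}{2m+4}$ and removes the $\log^2k$ term from the post-processing time (Theorems~\ref{thm:approx} and~\ref{thm:cost}).
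\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{subsec:new} contains the new proof. Section~\ref{subsec:old}, which that proof does not use, checks the ratio for the unmodified \textsf{SFDM2} as well. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Moumoulidou et al.~\cite{MMM21} introduced FDM and obtained the offline ratio $\frac{1}{3m-1}$ by clustering followed by maximum flow. Addanki et al.~\cite{AMMM22} reached $\frac{1}{(m+1)(1+\varepsilon)}$ with a greedy clustering, again followed by flow. \textsf{SFDM2}~\cite{WFM22} brings the first of these methods to streams; see also~\cite{WFML23}. The paper~\cite{WFM22} has a separate $\frac{1-\varepsilon}{4}$-approximation for two groups, which we do not revisit.

Recent offline algorithms achieve ratios independent of $m$. Mahabadi et al.~\cite{MNS26} obtain $\frac16$ in time $2^{O(m2^m)}\mathrm{poly}(n)$, Ansari et al.~\cite{AABMZ26} obtain $\frac14$ in polynomial time for constant $m$, and Mestre et al.~\cite{MTW26} obtain $\frac14$ in time $2^{O(k)}\mathrm{poly}(n)$. Like ours, these algorithms exchange conflicting elements directly, and the repair trees of~\cite{MNS26} have height at most $m$. Their running times do not meet the bounds considered here.

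We borrow several ideas. The stream processing is the threshold rule of Borassi et al.~\cite{BELVZ19}, applied to each group as in~\cite{WFM22}. Postponing the groups that have many well-separated elements, and serving them greedily, comes from the coreset arguments of~\cite{MMM21,AMMM22}. Proposals with evictions go back to Gale and Shapley~\cite{GS62}. Kir\'aly~\cite{K11} lets an unsuccessful proposer start again with higher priority, Kavitha~\cite{K14} uses many such levels, and Nasre and Nimbhorkar~\cite{NN17} use them for lower quotas. Cutting at a vacant level is the gap argument known from push--relabel algorithms~\cite{CG97}. The step that is new, to our knowledge, is to run such a process directly in a metric space and to use the level also as a bound on the distance travelled.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Fair Diversity Maximization}

Let $(X,d)$ be a metric space with $n$ elements, partitioned into groups $X_1,\dots,X_m$. The quotas are integers with $1\leq k_i\leq|X_i|$ and $k=\sum_ik_i\geq2$. Write $[m]=\{1,\dots,m\}$ and $X_I=\bigcup_{i\in I}X_i$ for $I\subseteq[m]$. Let $d(x,S)=\min_{y\in S}d(x,y)$, and let $\dv(S)$ be the least distance between two distinct elements of $S$. An empty minimum is $\infty$.

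\begin{definition}[FDM]
A set $S\subseteq X$ is \emph{fair} if $|S\cap X_i|=k_i$ for all $i$. FDM asks for a fair set of largest diversity. We fix such a set $S^*$ and put $\OPT=\dv(S^*)$.
\end{definition}

\begin{fact}\label{fact:pack}
If $|A|>|B|$ and $d(a,B)<\delta$ for all $a\in A$, then $\dv(A)<2\delta$.
\end{fact}
\begin{proof}
Two elements of $A$ share a nearest element in $B$. Apply the triangle inequality.
\end{proof}

\subsection{Stream Processing}
\label{subsec:stream}

As in~\cite{WFM22}, the smallest and largest distances between distinct elements, $d_{min}$ and $d_{max}$, are given, and $\Delta=d_{max}/d_{min}$. For $\varepsilon\in(0,1)$ we use the $O(\frac{\log\Delta}{\varepsilon})$ \emph{guesses}
\[
\mathcal U=\{d_{min}(1-\varepsilon)^{-j}: j=0,1,2,\dots\}\cap[d_{min},d_{max}].
\]
For each guess $\mu$ we keep lists $T_1,\dots,T_m$, initially empty. An arriving $x\in X_i$ is appended to $T_i$ if $|T_i|<k$ and $d(x,T_i)\geq\mu$. When the stream ends, group $i$ is \emph{rich} if $|T_i|=k$ and \emph{poor} otherwise. By construction, $\dv(T_i)\geq\mu$ for every group, and
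\begin{equation}\label{eq:cover}
d(x,T_i)<\mu\quad\text{for every poor group $i$ and all $x\in X_i$.}
\end{equation}

\section{Algorithms}
\label{sec:alg}

\subsection{Streaming Algorithm for General $m$}
\label{subsec:new}

\textsf{Propose} builds the lists of Section~\ref{subsec:stream}, runs Algorithm~\ref{alg:post} for every guess, and outputs the most diverse of the sets returned.

Algorithm~\ref{alg:post} maintains a set $S$. Group $i$ is \emph{short} while $|S\cap X_i|<k_i$. First, the poor groups propose their elements whenever they are short, at level $t$ on their $t$-th round through their own list. A proposal is accepted if its level exceeds the level $\ell(y)$ of every nearby $y\in S$, and those elements are then evicted. (An element proposed while already in $S$ evicts itself and returns at the higher level.) Afterwards the rich groups are filled greedily.

\begin{algorithm}[t]
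\caption{Post-processing for one guess}\label{alg:post}
\Input{A guess $\mu$ and its lists $T_1,\dots,T_m$}
\Output{A fair set $S$ with $\dv(S)\geq\mu/2$, or \textsc{fail}}
$S\gets\emptyset$ and $r\gets\mu/2$\;
Give each poor group $i$ a queue $Q_i$ that lists $T_i\times\{1\},\ T_i\times\{2\},\dots,T_i\times\{m\}$ in this order\;
\While{some poor group $i$ is short}{
  \lIf{$Q_i$ is empty}{\Return{\textsc{fail}}}
  Remove the first pair $(x,t)$ from $Q_i$\;
  $B\gets\{y\in S: d(x,y)<r\}$\;
  \If{$\ell(y)<t$ for all $y\in B$}{
    $S\gets(S\setminus B)\cup\{x\}$ and $\ell(x)\gets t$\;
  }
}
\ForEach{rich group $i$ and $x\in T_i$}{
  \lIf{$i$ is short and $d(x,S)\geq r$}{add $x$ to $S$}
}
\Return{$S$}\;
\end{algorithm}

Every step preserves $\dv(S)\geq r$ and $|S\cap X_i|\leq k_i$ for all $i$. A returned set is fair. Indeed, no poor group is short after the while loop. If a rich group $i$ were short at the end, we would have $|S|<k=|T_i|$ and $d(x,S)<r$ for all $x\in T_i$. Fact~\ref{fact:pack} would then give $\dv(T_i)<2r=\mu$, which is false.

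\vspace{1mm}
\noindent\textbf{Approximation Ratio:}
It remains to see when the algorithm can fail. Lemma~\ref{lem:witness} says that every proposal keeps a nearby witness in $S$, and Lemma~\ref{lem:gap} counts these witnesses.

\begin{lemma}\label{lem:witness}
Once $(x,t)$ has been proposed, and for the rest of the while loop, $S$ contains an element $y$ with
\[
\ell(y)\geq t\quad\text{and}\quad d(x,y)<r\,\ell(y).
\]
\end{lemma}
\begin{proof}
If the proposal is accepted, take $y=x$. If it is rejected, take $y\in B$ with $\ell(y)\geq t$. Whenever the current witness $y$ is evicted by a proposal $(z,s)$, we have $s\geq\ell(y)+1$ and $d(x,z)<r\,\ell(y)+r\leq rs$, so $z$ is a new witness.
\end{proof}

\begin{lemma}\label{lem:gap}
If Algorithm~\ref{alg:post} fails, then $\OPT<(m+2)\mu$.
\end{lemma}
\begin{proof}
At the moment of failure at most $m-1$ queues are nonempty, so some level $t\in[m]$ is at the head of no queue. Let $I$ be the set of poor groups that have made all their proposals of level $t$. By the choice of $t$, the other groups have made no proposal of level $t$ or higher. Hence every element of $S$ of level at least $t$ lies in $X_I$.

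By~\eqref{eq:cover}, each $u\in X_I$ is at distance less than $\mu$ from some $x$ in the list of its group. The pair $(x,t)$ has been proposed, so Lemma~\ref{lem:witness} gives
\[
d(u,S\cap X_I)<\mu+mr.
\]
The failing group belongs to $I$ and is short, so $|S\cap X_I|<|S^*\cap X_I|$. Fact~\ref{fact:pack} now yields
\[
\OPT\leq\dv(S^*\cap X_I)<2(\mu+mr)=(m+2)\mu.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:approx}
\textnormal{\textsf{Propose}} outputs a fair set of diversity at least $\frac{1-\varepsilon}{2m+4}\OPT$. For every $m\geq1$ it is also a $\frac{1-\varepsilon}{3m+2}$-approximation.
\end{theorem}
\begin{proof}
Put $\theta=\OPT/(m+2)\leq d_{max}$. We claim that some guess $\mu>(1-\varepsilon)\theta$ does not fail. If $\theta\geq d_{min}$, take the largest guess $\mu\leq\theta$ and apply Lemma~\ref{lem:gap}. Otherwise take $\mu=d_{min}$. Then $|T_i|=\min(k,|X_i|)\geq k_i$ and no two distinct elements are closer than $r$, so the first $k_i$ proposals of each poor group $i$ are accepted without evictions.

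This guess returns a fair set $S$ with $\dv(S)\geq\mu/2>\frac{1-\varepsilon}{2m+4}\OPT$. For $m\geq2$ we have $2m+4\leq3m+2$. For $m=1$ we have $S\subseteq T_1$, so $\dv(S)\geq\mu>\frac{1-\varepsilon}{3}\OPT$.
\end{proof}

\noindent\textbf{Complexity Analysis:}
No pair is proposed twice, so the running time follows from the lengths of the queues.

\begin{theorem}\label{thm:cost}
\textnormal{\textsf{Propose}} makes one pass and keeps $O(\frac{km\log\Delta}{\varepsilon})$ elements. Its update time is $O(\frac{k\log\Delta}{\varepsilon})$ and its post-processing time is $O(\frac{k^2m^2\log\Delta}{\varepsilon})$.
\end{theorem}
\begin{proof}
Consider one guess, and count a distance evaluation as one step. The lists hold at most $km$ elements, and an arriving element is compared with one list. Each queue is represented by a list position and a level. There are at most $km^2$ proposals and $km$ greedy steps. Each costs $O(k)$, including the search for a short group, because $|S|\leq k$ and $m\leq k$. Computing $\dv(S)$ costs $O(k^2)$. Multiply by $|\mathcal U|$.
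\end{proof}

\noindent\textbf{Comparison with Prior Art:}
Theorems~\ref{thm:approx} and~\ref{thm:cost} match or improve every bound in~\cite[Theorems 4 and 5]{WFM22}, under the same assumptions. The proof there needs an analysis of the unconstrained algorithm, a three-part lemma on clusters, and a construction of a common independent set of two matroids. It then invokes Cunningham's algorithm~\cite{C86} for correctness and faster matroid intersection results for the running time.

The shortest other arguments we know for a ratio of order $1/m$ are the offline ones in~\cite{MMM21,AMMM22}. They also build clusters, bound their diameter, convert the optimum into a flow, and call on integral maximum flow. Here Lemmas~\ref{lem:witness} and~\ref{lem:gap} take the place of all these steps, and there is no subroutine whose correctness or running time is taken from elsewhere.

\subsection{The Unmodified \textsf{SFDM2}}
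\label{subsec:old}

The new proof is complete. For readers who want the ratio for the specific procedure of~\cite{WFM22}, we add a direct check. Since that procedure is defined through clusters, the check is a condensed form of the argument in~\cite{MMM21,WFM22}, and we claim no new idea in it.

For each guess, \textsf{SFDM2} keeps $T_1,\dots,T_m$ and a list $T_0$ built by the same rule from the whole stream. It drops the guess unless $|T_0|=k$ and $|T_i|\geq k_i$ for all $i\in[m]$. It joins stored elements at distance less than $\rho=\frac{\mu}{m+1}$ and calls the connected components \emph{clusters}. Starting from a subset of $T_0$ within the quotas, it computes a largest stored set that exceeds no quota and meets each cluster at most once. It outputs the most diverse set of size $k$ found in this way.

We use two classical results. Augmentation along shortest paths turns any common independent set of two matroids into one of maximum size~\cite{C86}; this is how \textsf{SFDM2} computes its set. A finite family of finite sets has distinct representatives if every $j$ of its members together contain at least $j$ elements, for all $j$~\cite{H35}.

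\begin{proposition}
The output of \textnormal{\textsf{SFDM2}} is fair and has diversity at least $\frac{1-\varepsilon}{3m+2}\OPT$.
\end{proposition}
\begin{proof}
A simple path on $m+2$ stored elements would contain two elements of one list at distance less than $(m+1)\rho=\mu$. So there is no such path, and each cluster has diameter at most $m\rho<\mu$. It therefore meets each list at most once. In particular, the starting set is admissible.

Put $\theta=\frac{m+1}{3m+2}\OPT$ and consider a guess $\mu\leq\theta$. A list with fewer than $k$ elements is at distance less than $\mu$ from every element offered to it. As $2\mu\leq\OPT$, Fact~\ref{fact:pack} applied to $S^*$ and to each $S^*\cap X_i$ shows that the guess is not dropped.

For every $I\subseteq[m]$, the lists $T_i$ with $i\in I$ meet at least $\sum_{i\in I}k_i$ clusters. Indeed, the list of a rich group alone meets $k$. If all groups in $I$ are poor, send each element of $S^*\cap X_I$ to the cluster of a nearest element in its group's list. This map is injective, since by~\eqref{eq:cover} two elements with the same image would be closer than $2\mu+m\rho\leq\OPT$. Hall's theorem, with $k_i$ copies of group $i$, gives a fair stored set that meets each cluster at most once. So this guess yields a fair set of diversity at least $\rho$.

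The guess $d_{min}$ always does so too: its lists are as long as possible and its clusters are singletons. Hence some guess $\mu>(1-\varepsilon)\theta$ succeeds, and for it $\rho>\frac{1-\varepsilon}{3m+2}\OPT$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The streaming guarantee for fair diversity maximization with any number of groups follows from one eviction rule, the triangle inequality, and the pigeonhole principle. The argument also lowers the denominator of the ratio from $3m+2$ to $2m+4$ for $m\geq3$. We have not tested \textsf{Propose} experimentally. Its loss of order $m$ comes only from the length of eviction chains, and it would be interesting to know whether another rule can shorten them within the same running time.

\begin{thebibliography}{99}
\bibitem{MMM21} Z.~Moumoulidou, A.~McGregor, and A.~Meliou, ``Diverse data selection under fairness constraints,'' in \emph{ICDT}, 2021. arXiv:2010.09141.
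\bibitem{WFM22} Y.~Wang, F.~Fabbri, and M.~Mathioudakis, ``Streaming algorithms for diversity maximization with fairness constraints,'' in \emph{ICDE}, 2022. arXiv:2208.00194.
\bibitem{AMMM22} R.~Addanki, A.~McGregor, A.~Meliou, and Z.~Moumoulidou, ``Improved approximation and scalability for fair max-min diversification,'' in \emph{ICDT}, 2022. arXiv:2201.06678.
\bibitem{WFML23} Y.~Wang, F.~Fabbri, M.~Mathioudakis, and J.~Li, ``Fair max-min diversity maximization in streaming and sliding-window models,'' \emph{Entropy}, vol.~25, no.~7, 2023.
\bibitem{MNS26} S.~Mahabadi, S.~Narayanan, and V.~Sivashankar, ``Local search for fair max-min diversification,'' arXiv:2609.36513, 2026.
\bibitem{AABMZ26} M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan, and H.~Zarabi-Zadeh, ``Fair diversity maximization via local search,'' arXiv:2610.04404, 2026.
\bibitem{MTW26} J.~Mestre, L.~K.~Trinh, and A.~Wirth, ``Rounding the ball LP for fair max-min diversification,'' arXiv:2609.34269, 2026.
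\bibitem{BELVZ19} M.~Borassi, A.~Epasto, S.~Lattanzi, S.~Vassilvitskii, and M.~Zadimoghaddam, ``Better sliding window algorithms to maximize subadditive and diversity objectives,'' in \emph{PODS}, 2019.
\bibitem{GS62} D.~Gale and L.~S.~Shapley, ``College admissions and the stability of marriage,'' \emph{Amer. Math. Monthly}, vol.~69, pp.~9--15, 1962.
\bibitem{K11} Z.~Kir\'aly, ``Better and simpler approximation algorithms for the stable marriage problem,'' \emph{Algorithmica}, vol.~60, pp.~3--20, 2011.
\bibitem{K14} T.~Kavitha, ``A size-popularity tradeoff in the stable marriage problem,'' \emph{SIAM J. Comput.}, vol.~43, pp.~52--71, 2014.
\bibitem{NN17} M.~Nasre and P.~Nimbhorkar, ``Popular matchings with lower quotas,'' arXiv:1704.07546, 2017.
\bibitem{CG97} B.~V.~Cherkassky and A.~V.~Goldberg, ``On implementing the push--relabel method for the maximum flow problem,'' \emph{Algorithmica}, vol.~19, pp.~390--410, 1997.
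\bibitem{C86} W.~H.~Cunningham, ``Improved bounds for matroid partition and intersection algorithms,'' \emph{SIAM J. Comput.}, vol.~15, pp.~948--957, 1986.
\bibitem{H35} P.~Hall, ``On representatives of subsets,'' \emph{J. London Math. Soc.}, vol.~10, pp.~26--30, 1935.
\end{thebibliography}

\end{document}
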